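\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\by}[2]{\overset{\mathrm{(#1)}}{#2}}

\begin{document}

\title{Distributed Batch Matrix Multiplication with Leakage:\\ A Short Proof of the Morteza--Chou Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the large-field, large-batch bounds of Morteza and Chou for multiplying a private batch $\bA$ by a public batch $\bB$ of independent uniform matrices. In their model, any $k$ servers must deliver $\mathbf{AB}$, and any $\ell$ servers may learn at most a fraction $\alpha$ of $\bA$. One entropy inequality yields the converses for both download rate and local randomness. One polynomial code, in which rows of $\bA$ take the place of some random masks, yields both achievability results for every $\alpha$. The lower bound on capacity, and hence the capacity formula for square matrices, requires an integrality condition on the number of rows. This condition is weaker than the divisibility implicit in the original construction, and we show that the bound can fail without it. The other bounds hold for all dimensions.
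\end{abstract}

\section{Introduction}
A user who outsources a matrix product to untrusted servers pays for privacy with extra download and with local randomness. Morteza and Chou \cite{MC} quantified how both costs decrease when $\ell$ colluding servers are allowed to learn a fraction $\alpha$ of the private input. They bounded the capacity \cite[Theorem 1]{MC} and the optimal randomness rate \cite[Theorem 2]{MC}, and their bounds meet for square matrices \cite[Theorem 3]{MC}. The proof uses nine lemmas and six appendices.

In this paper, we prove these three theorems from two short lemmas, using only basic properties of entropy and polynomial interpolation. As in \cite{MC}, the field size and the batch length tend to infinity. Our contributions are:
\begin{itemize}
\item[(i)] A single converse argument for download and randomness, valid for all dimensions. For randomness, it is tight for rectangular matrices too.
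\item[(ii)] A single code for all values of $\alpha$, whose privacy follows from one independence statement. Its download rate reaches the bound of \cite{MC} under the row condition \eqref{eq:row} below, which holds whenever the scheme of \cite{MC} is defined.
\item[(iii)] Two complements that the main proof does not use. The lower bound on capacity is false if the row condition is simply omitted. Under the row condition, the capacity formula for square matrices remains valid whenever the public matrices have at least as many rows as columns.
\end{itemize}

\subsection{Related works}
Polynomial secret sharing is due to Shamir \cite{Shamir}, ramp schemes to Blakley and Meadows \cite{BM} and Yamamoto \cite{Yamamoto}, and dispersal without randomness to Rabin \cite{Rabin}. For $\alpha=0$, Chang and Tandon \cite{CT} applied a ramp scheme to row blocks of the private matrix and proved a converse with Han's inequality \cite{Han}. Jia and Jafar \cite{JJ} treated batches with $\alpha=0$, and pointed out the divisibility that row partitioning requires.

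For storage without computation, Chou and Kliewer \cite{CK} found the optimal total share size and randomness for every $\alpha$. Following Farr\`as et al.\ \cite{FHKP}, they write the desired leakage profile as the sum of the profiles of two ramp schemes. This approach is adapted to matrix products in \cite{MC}, and the construction of \cite{CK} is also the one invoked in the recent work \cite{KC}. The value in our Theorem~\ref{th2} is that of \cite[Theorem 2]{CK} with a different normalization; we prove it directly.

\subsection{Main differences with previous works}
The two converses in \cite{MC} are separate arguments. The one for download uses Han's inequality. The one for randomness combines a double count over pairs of server sets with a telescoping sum along a greedily chosen chain. We observe that both are the same inequality on $k$ fixed servers, applied once to their responses and once to their shares. This inequality, Lemma~\ref{lem:han}, is a known consequence of Han's, and we prove it in a few lines with the same greedy choice as in \cite{MC}.

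The achievability proof in \cite{MC} distinguishes $\alpha\geq\ell/k$ from $\alpha<\ell/k$, combines two ramp schemes, and computes the exact leakage to coalitions of every size. We pad each matrix with random rows and encode the result with one polynomial. Any $\ell$ shares are then independent of the last $k-\ell$ coefficients, so it suffices to count the private rows in those coefficients. No leakage profile is needed. The idea of letting uniform data mask other data is known from weakly secure storage, e.g., \cite{Oliveira,KS}.

\subsection{Paper organization}
Section~\ref{sec:problem} recalls the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:converse} and~\ref{sec:ach} contain the converse and achievability proofs, and Section~\ref{sec:concl} concludes. The two complements are proved in the appendices.

\section{Problem Statement}\label{sec:problem}
\textbf{Notation}: We write $[n]\triangleq\{1,\dots,n\}$, $[x]^+\triangleq\max(0,x)$, and $Y_{\cI}\triangleq(Y_i)_{i\in\cI}$. Entropies are in base $q$, the size of the field $\F$. Throughout, $0\leq\ell<k\leq N$ are integers and $\alpha\in[0,1)$. The two definitions below are those of \cite{MC}, except that $\alpha$ need not be rational.

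\begin{defn}
Let $\bA=(A_s)_{s\in[m]}$, $\bB=(B_s)_{s\in[m]}$, and $R$ be independent and uniform over $(\F^{C\times D})^m$, $(\F^{D\times E})^m$, and $\F^r$, respectively, and let $\mathbf{AB}\triangleq(A_sB_s)_{s\in[m]}$. In an $(N,k,r)$-coding scheme, Server $i\in[N]$ receives a share $\tA_i=f_i(\bA,R)$ and returns a response $Z_i=h_i(\tA_i,\bB)$. The shares must satisfy
\begin{align}
H(\bA|\tA_{\cI})=0\quad\text{for all }\cI\subseteq[N]\text{ with }|\cI|\geq k.\label{eq:recA}
\end{align}
\end{defn}

\begin{defn}
The scheme is $(\ell,\alpha)$-private if, for all $\cI,\cL\subseteq[N]$ with $|\cI|\geq k$ and $|\cL|\leq\ell$,
\begin{align}
H(\mathbf{AB}|Z_{\cI})&=0, &&\text{(Recoverability)}\label{eq:rec}\\
I(\bA;\tA_{\cL})&\leq\alpha H(\bA). &&\text{(Privacy)}\label{eq:priv}
\end{align}
Its rate is
\begin{align*}
\Lambda_k\triangleq\frac{H(\mathbf{AB}|\bB)}{\max_{|\cI|=k}\sum_{i\in\cI}H(Z_i)}.
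\end{align*}
Over all $(\ell,\alpha)$-private schemes, the supremum of $\Lambda_k$ is the capacity $C_{(\ell,\alpha,k)}$, and the minimum of $r/H(\mathbf{AB}|\bB)$ is the optimal rate of local randomness $R_{(\ell,\alpha,k)}$.
\end{defn}

As in the proofs of \cite{MC}, statements about $C_{(\ell,\alpha,k)}$ and $R_{(\ell,\alpha,k)}$ refer to the limit $q,m\to\infty$. Upper bounds apply to the limit superior and lower bounds to the limit inferior.

Let $\rho\triangleq\mathbb{E}[\operatorname{rank}B_1]$. Given $\bB$, the rows of all the products are independent, and each row of $A_sB_s$ is uniform over the row space of $B_s$. Moreover, a uniform $t\times t$ matrix is invertible with probability $\prod_{j=1}^t(1-q^{-j})$, so $\rho\to\min(D,E)$ as $q\to\infty$. Hence,
\begin{align}
H(\bA)=mCD,\qquad H(\mathbf{AB}|\bB)=mC\rho,\qquad
\frac{H(\bA)}{H(\mathbf{AB}|\bB)}=\frac{D}{\rho}\longrightarrow\mu\triangleq\max\left(1,\frac DE\right).\label{eq:ent}
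\end{align}

\section{Main Results}\label{sec:main}
Define
\begin{align}
\gamma\triangleq\max\left(1,\frac{k(1-\alpha)}{k-\ell}\right)=1+\frac{[\ell-\alpha k]^+}{k-\ell},\qquad\nu\triangleq\frac{\gamma C}{k}.\label{eq:gamma}
\end{align}
The number $\nu$ will be the average number of rows in a share of $A_s$. It always lies in $[\frac Ck,\frac{C}{k-\ell}]$, and the \emph{row condition} asks that it stay there after rounding:
\begin{align}
\frac Ck\leq\lfloor\nu\rfloor\quad\text{and}\quad\lceil\nu\rceil\leq\frac{C}{k-\ell}.\label{eq:row}
\end{align}
The scheme of \cite[Section V-A]{MC} cuts matrices into blocks of $\frac Ck$ rows if $\alpha\geq\frac\ell k$, into blocks of $\frac{C}{k-\ell}$ rows if $\alpha=0$, and into blocks of both heights otherwise. It thus assumes implicitly that these heights are integers. In the first two cases the height equals $\nu$, and in the third $\nu$ lies between the two heights. Therefore, \eqref{eq:row} holds in every case covered by that scheme. When $0<\alpha<\frac\ell k$, it also holds for all sufficiently large $C$.

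\begin{thm}[Communication Rate]\label{th1}
For all $C,D,E$,
\begin{align}
C_{(\ell,\alpha,k)}\leq\begin{cases}\min\left(\frac{k-\ell}{k(1-\alpha\mu)},1\right)&\text{if }\alpha\mu<1,\\ 1&\text{if }\alpha\mu\geq1.\end{cases}\label{eq:upper}
\end{align}
If the row condition \eqref{eq:row} holds, then
\begin{align}
C_{(\ell,\alpha,k)}\geq\min\left(\frac{k-\ell}{k(1-\alpha)},1\right)\min\left(1,\frac DE\right).\label{eq:lower}
\end{align}
\end{thm}
\begin{proof}
See Section~\ref{sec:convrate} for \eqref{eq:upper} and Section~\ref{sec:ach} for \eqref{eq:lower}.
\end{proof}
In \cite{MC}, the bound \eqref{eq:lower} is stated with no condition on $C$. Appendix~\ref{app:row} shows that some condition is necessary.

\begin{thm}[Local Randomness]\label{th2}
For all $C,D,E$,
\begin{align*}
R_{(\ell,\alpha,k)}=\frac{[\ell-\alpha k]^+}{k-\ell}\,\mu.
\end{align*}
\end{thm}
\begin{proof}
See Section~\ref{sec:convrand} for the lower bound and Section~\ref{sec:ach} for the upper bound.
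\end{proof}
This value equals the upper bound of \cite[Theorem 2]{MC}. Since $\mu\geq1$, it is at least the lower bound $[\ell-\alpha k\mu]^+/(k-\ell)$ given there, so both bounds follow.

\begin{thm}[Optimality Results]\label{th3}
Suppose that $D=E$, as is the case for square matrices. Then $R_{(\ell,\alpha,k)}=\frac{[\ell-\alpha k]^+}{k-\ell}$. If, in addition, \eqref{eq:row} holds, then $C_{(\ell,\alpha,k)}=\min\left(\frac{k-\ell}{k(1-\alpha)},1\right)$.
\end{thm}
\begin{proof}
Here $\mu=\min(1,D/E)=1$, so \eqref{eq:upper} and \eqref{eq:lower} coincide, and Theorem~\ref{th2} gives the randomness.
\end{proof}

\section{Converse Proof}\label{sec:converse}
\begin{lem}\label{lem:han}
If $X$ is a function of $(Y_1,\dots,Y_k)$, then some $\cL\subseteq[k]$ with $|\cL|=\ell$ satisfies
\begin{align*}
H(X|Y_{\cL})\leq\frac{k-\ell}{k}H(Y_{[k]}).
\end{align*}
\end{lem}
\begin{proof}
Relabel the variables one at a time so that $Y_j$ maximizes $H(Y_i|Y_{[j-1]})$ over $i\geq j$, and let $e_j\triangleq H(Y_j|Y_{[j-1]})$. Then $e_{j+1}\leq H(Y_{j+1}|Y_{[j-1]})\leq e_j$, so the last $k-\ell$ terms are the smallest. By the chain rule,
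\[
H(X|Y_{[\ell]})\leq H(Y_{[k]}|Y_{[\ell]})=\sum_{j=\ell+1}^ke_j\leq\frac{k-\ell}{k}\sum_{j=1}^ke_j=\frac{k-\ell}{k}H(Y_{[k]}).\qedhere
\]
\end{proof}
Fix an $(\ell,\alpha)$-private $(N,k,r)$-coding scheme.

\subsection{Rate}\label{sec:convrate}
For some set $\cL$ of $\ell$ servers, we have
\begin{align}
\frac{k-\ell}{k}\sum_{i\in[k]}H(Z_i)&\by{a}{\geq}H(\mathbf{AB}|Z_{\cL})\by{b}{\geq}H(\mathbf{AB}|\tA_{\cL},\bB)\label{eq:mid}\\
&=H(\mathbf{AB}|\bB)-I(\mathbf{AB};\tA_{\cL}|\bB)\nonumber\\
&\by{c}{\geq}H(\mathbf{AB}|\bB)-\alpha H(\bA),\nonumber
\end{align}
where
\begin{enumerate}
\item[(a)] is Lemma~\ref{lem:han} with $X=\mathbf{AB}$ and $Y_i=Z_i$, which applies by \eqref{eq:rec}, together with $H(Z_{[k]})\leq\sum_{i\in[k]}H(Z_i)$;
\item[(b)] holds because $(\tA_{\cL},\bB)$ determines $Z_{\cL}$;
\item[(c)] follows from \eqref{eq:priv} and $I(\mathbf{AB};\tA_{\cL}|\bB)\leq I(\bA;\tA_{\cL}|\bB)=I(\bA;\tA_{\cL})$, as $\bB$ is independent of $(\bA,\tA_{\cL})$.
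\end{enumerate}
By \eqref{eq:rec}, we also have $\sum_{i\in[k]}H(Z_i)\geq H(\mathbf{AB})\geq H(\mathbf{AB}|\bB)$. Dividing both bounds by $H(\mathbf{AB}|\bB)$ gives
\begin{align*}
\frac{1}{\Lambda_k}\geq\max\left(1,\frac{k(1-\alpha D/\rho)}{k-\ell}\right),
\end{align*}
and \eqref{eq:upper} follows because $D/\rho\to\mu$.

\subsection{Local Randomness}\label{sec:convrand}
For some set $\cL$ of $\ell$ servers, we have
\begin{align*}
(1-\alpha)H(\bA)\by{a}{\leq}H(\bA|\tA_{\cL})\by{b}{\leq}\frac{k-\ell}{k}H(\tA_{[k]})\by{c}{\leq}\frac{k-\ell}{k}\bigl(H(\bA)+r\bigr),
\end{align*}
where
\begin{enumerate}
\item[(a)] is \eqref{eq:priv};
\item[(b)] is Lemma~\ref{lem:han} with $X=\bA$ and $Y_i=\tA_i$, which applies by \eqref{eq:recA};
\item[(c)] holds because $(\bA,R)$ determines the shares.
\end{enumerate}
Together with $r\geq0$, this gives $r\geq(\gamma-1)H(\bA)$. Hence, $R_{(\ell,\alpha,k)}\geq(\gamma-1)\mu$ by \eqref{eq:ent}, which is the lower bound in Theorem~\ref{th2}.

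\section{Achievability Proof}\label{sec:ach}
\subsection{Coding Scheme}
Let $q\geq N$ and fix distinct $x_1,\dots,x_N\in\F$. We encode a uniform matrix $M\in\F^{c\times d}$ \emph{at height $n$}, for an integer $n\geq c/k$, as follows. Stack $kn-c$ fresh uniform rows on top of $M$, and cut the result, from top to bottom, into blocks $U_1,\dots,U_k$ of $n$ rows each. The share of Server $i$ is
\begin{align*}
\tilde M_i\triangleq U_1+x_iU_2+\dots+x_i^{k-1}U_k\in\F^{n\times d}.
\end{align*}

Assume \eqref{eq:row} until Section~\ref{sec:anyC}. For $s\in[m]$, let $n_s\triangleq\lceil s\nu\rceil-\lceil(s-1)\nu\rceil$. Each $n_s$ equals $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$, so
\begin{align}
\frac Ck\leq n_s\leq\frac{C}{k-\ell},\qquad\sum_{s\in[m]}n_s=\lceil m\nu\rceil.\label{eq:ns}
\end{align}
The user encodes each $A_s$ at height $n_s$, with independent padding. Server $i$ receives its shares $\tA_i=(\tilde A_{s,i})_{s\in[m]}$ and returns $Z_i\triangleq(\tilde A_{s,i}B_s)_{s\in[m]}$.

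\subsection{Analysis of the Coding Scheme}
\subsubsection{Rate}
A response consists of $\lceil m\nu\rceil E$ field symbols. By \eqref{eq:ent} and \eqref{eq:gamma},
\begin{align*}
\Lambda_k\geq\frac{mC\rho}{k\lceil m\nu\rceil E}\longrightarrow\frac1\gamma\min\left(1,\frac DE\right),
\end{align*}
which is the right-hand side of \eqref{eq:lower}.

\subsubsection{Local Randomness}
The padding consists of $r=(k\lceil m\nu\rceil-mC)D<(\gamma-1)H(\bA)+kD$ symbols. By \eqref{eq:ent}, its rate is at most $(\gamma-1)\mu$ in the limit, which is the value in Theorem~\ref{th2}.

\subsubsection{Recoverability Constraint}
The shares $\tilde M_i$ are values of a polynomial of degree less than $k$, so any $k$ of them determine $U_1,\dots,U_k$, and hence $M$. For any matrix $B$ with $d$ rows, the same interpolation applied to the products $\tilde M_iB$ returns $U_1B,\dots,U_kB$, and hence $MB$, without knowledge of $B$. This proves \eqref{eq:recA} and \eqref{eq:rec}.

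\subsubsection{Privacy Constraint}
We use the following lemma.
\begin{lem}\label{lem:priv}
If a uniform $M\in\F^{c\times d}$ is encoded at height $n$ and $|\cL|\leq\ell$, then
\begin{align*}
H(M|\tilde M_{\cL})\geq d\min\bigl(c,(k-\ell)n\bigr).
\end{align*}
\end{lem}
\begin{proof}
We may assume $|\cL|=\ell$. The blocks $U_1,\dots,U_k$ are independent and uniform. For each fixed value of $(U_{\ell+1},\dots,U_k)$, interpolation shows that $(U_1,\dots,U_\ell)\mapsto\tilde M_{\cL}$ is a bijection, so $\tilde M_{\cL}$ is conditionally uniform. Thus, $\tilde M_{\cL}$ is independent of $(U_{\ell+1},\dots,U_k)$. These blocks contain the last $\min(c,(k-\ell)n)$ rows of $M$, which therefore remain jointly uniform given $\tilde M_{\cL}$.
\end{proof}
For $|\cL|\leq\ell$, we obtain
\begin{align*}
H(\bA|\tA_{\cL})\by{a}{\geq}\sum_{s\in[m]}D\min\bigl(C,(k-\ell)n_s\bigr)\by{b}{=}D(k-\ell)\lceil m\nu\rceil\by{c}{\geq}(1-\alpha)mCD,
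\end{align*}
where
\begin{enumerate}
\item[(a)] follows from Lemma~\ref{lem:priv}, as the matrices and their encodings are independent across $s$;
\item[(b)] follows from \eqref{eq:ns};
\item[(c)] holds because $(k-\ell)\nu\geq(1-\alpha)C$ by \eqref{eq:gamma}.
\end{enumerate}
This is \eqref{eq:priv}.

\subsubsection{Local Randomness Without the Row Condition}\label{sec:anyC}
Theorem~\ref{th2} puts no limit on the download. For arbitrary $C$, we may therefore list the entries of $\bA$ in one column of length $c=mCD$, encode it at height $n=\lceil\gamma c/k\rceil$, and let $Z_i\triangleq(\tA_i,\bB)$. Any $k$ shares determine $\bA$, which gives \eqref{eq:recA} and \eqref{eq:rec}. Lemma~\ref{lem:priv} gives \eqref{eq:priv} because $(k-\ell)n\geq(1-\alpha)c$. Finally, $r=kn-c<(\gamma-1)H(\bA)+k$, so $R_{(\ell,\alpha,k)}\leq(\gamma-1)\mu$. The proof of Theorems~\ref{th1}--\ref{th3} is complete.

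\section{Concluding remarks}\label{sec:concl}
The trade-offs of \cite{MC} come from two matching facts. Among any $k$ random variables, some $\ell$ leave at most a fraction $(k-\ell)/k$ of the joint entropy undetermined. For a uniform polynomial of degree less than $k$, any $\ell$ values leave that same fraction of the coefficients completely hidden. With Appendix~\ref{app:sharp}, the capacity is known when $D\geq E$ and the row condition holds. We have not determined it when $D<E$ or when the row condition fails.

\appendices
\section{The Row Condition Cannot Be Omitted}\label{app:row}
\begin{prop}
Let $N=3$, $k=2$, $\ell=1$, $\alpha=\frac12$, $C=E=1$, and $D=5$. Then $C_{(\ell,\alpha,k)}\leq\frac{96}{97}$, whereas the right-hand side of \eqref{eq:lower} equals $1$.
\end{prop}
The proof uses the fact that the decoder in \eqref{eq:rec} sees only the responses, as specified in \cite{MC}.
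\begin{proof}
Fix a $(1,\frac12)$-private scheme. Let $W\triangleq\mathbf{AB}\in\F^m$ and $\epsilon\triangleq\log_q2$, and note that $H(W)\geq H(W|\bB)=m\rho$ with $\rho=1-q^{-5}$. Define $\delta\geq0$ by $\max_{i\neq j}(H(Z_i)+H(Z_j))=m(\rho+\delta)$, so that $\Lambda_k=\rho/(\rho+\delta)$. Since two responses determine $W$, for $j\neq i$ we have
\begin{align}
H(Z_i|W)\leq H(Z_i,Z_j)-H(W)\leq\delta m.\label{eq:det}
\end{align}

Fix $i$. Draw $\bA'$ from the conditional law of $\bA$ given $\tA_i$, conditionally independently of all other variables, and let $W'\triangleq\bA'\bB$. The pair $(Z_i,W')$ has the same law as $(Z_i,W)$, so \eqref{eq:det} holds for $W'$ too. Let $\cT_i$ be the set of $s\in[m]$ for which the row vector $A_s$ is a scalar multiple of $A'_s$. Then $H(\cT_i)\leq\epsilon m$. Given $(\bA',\cT_i)$, each $A_s$ with $s\in\cT_i$ takes at most $q$ values. Hence, by \eqref{eq:priv},
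\begin{align*}
\tfrac52m\leq H(\bA|\tA_i)=H(\bA|\tA_i,\bA')\leq H(\cT_i)+H(\bA|\bA',\cT_i)\leq\epsilon m+5m-4\,\mathbb{E}|\cT_i|,
\end{align*}
that is,
\begin{align}
\mathbb{E}|\cT_i|\leq\left(\tfrac58+\tfrac\epsilon4\right)m.\label{eq:T}
\end{align}

Let $V_i\triangleq(\cT_i,W_{\cT_i})$. Given $(\bA,\bA')$, the columns $B_s$ are independent and uniform, and for $s\notin\cT_i$ the symbol $A_sB_s$ is uniform and independent of $A'_sB_s$. The coordinates of $W$ outside $\cT_i$ are thus jointly uniform given $(V_i,W')$, which gives $I(W;W'|V_i)=0$. Consequently,
\begin{align*}
H(Z_i|V_i)\leq H(Z_i|W)+I(W;Z_i,W'|V_i)=H(Z_i|W)+I(W;Z_i|W',V_i)\leq2\delta m.
\end{align*}

Construct $V_1,V_2,V_3$ in this way. For $i\neq j$, \eqref{eq:rec} gives
\begin{align*}
m\rho\leq H(W)\leq H(V_i,V_j)+H(Z_i|V_i)+H(Z_j|V_j)\leq2\epsilon m+\mathbb{E}|\cT_i\cup\cT_j|+4\delta m.
\end{align*}
An index that lies in exactly $t$ of the three sets lies in at most $t+1$ of their pairwise unions, so $\sum_{i<j}|\cT_i\cup\cT_j|\leq m+\sum_i|\cT_i|$. Summing over the three pairs and using \eqref{eq:T} yields $3\rho\leq\frac{23}{8}+\frac{27}{4}\epsilon+12\delta$. As $q\to\infty$, we get $\delta\geq\frac1{96}-o(1)$ uniformly in $m$, and thus $\Lambda_k\leq\frac{96}{97}+o(1)$.
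\end{proof}

\section{A Sharper Converse for $D>E$}\label{app:sharp}
\begin{prop}
For all $q,m,C,D,E$, every $(\ell,\alpha)$-private scheme has $\Lambda_k\leq1/\gamma$. Hence, if $D\geq E$ and \eqref{eq:row} holds, then $C_{(\ell,\alpha,k)}=\min\left(\frac{k-\ell}{k(1-\alpha)},1\right)$.
\end{prop}
We use the chain-rule proof of Shearer's inequality \cite{CGFS} after a random change of basis. Shearer's inequality is applied to random linear projections in the same way in \cite[Section 6.2]{CZ}.
\begin{proof}
Independently for each $s$, and independently of all other variables, draw a uniform invertible $G_s\in\F^{D\times D}$ and an independent set $\cJ_s\subseteq[D]$. The size of $\cJ_s$ has the law of $\operatorname{rank}B_s$, and $\cJ_s$ is uniform given its size. The span of the columns of $G_s$ indexed by $\cJ_s$ has the same law as the column space of $B_s$, since both are uniform given their dimension.

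For $t=(s,j)\in[m]\times[D]$, ordered lexicographically, let $X_t$ be column $j$ of $A_sG_s$. Let $\cJ\triangleq\{(s,j):j\in\cJ_s\}$ and $\mathbf{G}\triangleq(G_s)_{s\in[m]}$. For $|\cL|\leq\ell$,
\begin{align*}
H(\mathbf{AB}|\tA_{\cL},\bB)\by{a}{=}H(X_{\cJ}|\tA_{\cL},\mathbf{G},\cJ)\by{b}{\geq}\sum_t\mathbb{P}[t\in\cJ]\,H\bigl(X_t|(X_u)_{u<t},\tA_{\cL},\mathbf{G}\bigr)\by{c}{=}\frac\rho DH(\bA|\tA_{\cL}),
\end{align*}
where
\begin{enumerate}
\item[(a)] holds because $\bB$ is independent of $(\bA,\tA_{\cL})$, and the products of $A_s$ with two fixed matrices having the same column space determine each other;
\item[(b)] follows by applying the chain rule for each value of $\cJ$ and then conditioning on all earlier columns, as $\cJ$ is independent of $(\bA,\tA_{\cL},\mathbf{G})$;
\item[(c)] follows from $\mathbb{P}[t\in\cJ]=\rho/D$, the chain rule, and the invertibility of each $G_s$.
\end{enumerate}
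By \eqref{eq:priv} and \eqref{eq:ent}, the right-hand side is at least $(1-\alpha)H(\mathbf{AB}|\bB)$. Substituting this in \eqref{eq:mid} and using $\Lambda_k\leq1$ gives $\Lambda_k\leq1/\gamma$. For $D\geq E$, this matches \eqref{eq:lower}.
\end{proof}

\end{document}
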